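\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}

\title{Short Cascades, Long Waits:\\ The Delay/Performance Tradeoff in Adaptive Influence Maximization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The partial-feedback model lets a seeding policy trade waiting time for influence. We determine this tradeoff, under independent cascades and uniform costs, on networks where waiting ought to be cheap: each node can reach, and be reached from, only a bounded number of nodes. On such networks a constant delay yields a $1-1/e-\epsilon$ fraction of the full-feedback optimum. Our main result is that a $1-1/e+\epsilon$ fraction can require almost linear delay, even with unlimited computation. For all $\epsilon,\delta>0$ we construct directed $n$-node networks, with degrees bounded in terms of $\epsilon$ and $\delta$, in which every cascade ends after two steps. A sequential policy activates a $1-\epsilon$ fraction of the nodes, while every policy with the same budget and delay $n^{1-\delta}$ activates at most a $1-1/e+\epsilon$ fraction in expectation. With $y$ times the budget the threshold becomes $1-e^{-y}$. We also show that every nondecreasing tradeoff curve with values in $[1-1/e,1]$ can be approximated at any finite set of delays $n^{\gamma}$, $0<\gamma<1$.
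\end{abstract}

\section{Introduction}\label{sec:intro}

In influence maximization \citep{kempe}, a marketer spends a budget on seed users in order to activate as much of a social network as possible. With \emph{zero feedback}, all seeds are chosen at the start. With \emph{full feedback} \citep{golovin}, each seed is chosen after the previous cascade has ended. Full feedback gives the larger spread, but it may take too long for a real campaign. \citet{yuan} therefore introduced the \emph{partial-feedback model}, in which a policy also decides when to seed. They gave greedy policies with a parameter that exchanges delay for performance. Their analysis bounds the performance of these policies but not their delay, and it leaves a basic question open: how long must a policy wait to obtain a given fraction of the full-feedback optimum?

Delay has two possible causes. A single cascade may last a long time, or the decisions may form a long chain in which each depends on the outcome of an earlier one. To isolate the second cause we study \emph{$\Lambda$-local} networks, where each node can reach, and be reached from, at most $\Lambda$ nodes. Here every cascade is short, and every seed interacts with a bounded number of other seeds. One might expect distant parts of such a network to be handled in parallel, so that a delay independent of the network size would recover almost all of the optimum.

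We show that this expectation is right up to the ratio $1-1/e$ and wrong beyond it. All results are for the independent cascade model on directed networks with $n$ nodes and uniform costs.
\begin{itemize}
\item On every $\Lambda$-local network, a delay depending only on $\Lambda$ and $\epsilon$ gives the ratio $1-1/e-\epsilon$ (Theorem~\ref{thm:upper}). This is a simple consequence of the standard greedy analysis.
\item For all $\epsilon,\delta>0$ there are $\Lambda$-local networks, with $\Lambda=\Lambda(\epsilon,\delta)$ and no path of more than two edges, on which delay $n^{1-\delta}$ gives a ratio of at most $1-1/e+\epsilon$ (Theorem~\ref{thm:main}). This is our main result. It places no limit on computation. The exponent cannot be improved, since delay $n$ attains the optimum on every network.
\item At polynomial time scales, monotonicity and the floor $1-1/e$ are the only laws that hold for the tradeoff across all $\Lambda$. Any finite list of values consistent with them occurs, up to an arbitrarily small error (Theorem~\ref{thm:curve}).
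\end{itemize}
Thus $1-1/e$, which is known as a limit on efficient computation, is also a limit on fast seeding.

\subsection{Related Work}

Earlier work falls into three groups.

The first group concerns feedback in influence maximization. \citet{golovin} proved that adaptive greedy has ratio $1-1/e$ under full feedback. \citet{yuan} and \citet{tongwang} analyzed greedy policies that observe less, and their guarantees are at most $1-1/e$. \citet{vaswani} and \citet{tong} studied seeding under a deadline. The gap between zero and full feedback was studied by \citet{chenpeng} and \citet{dangelo}. Recently \citet{azevedo} placed its worst case between $(3+\sqrt5)/2$ and $O(\log n/\log\log n)$. Bounds on this gap compare the two ends of the tradeoff and do not describe what lies between them.

The second group concerns batches. \citet{esfandiari} showed that $O(\log n\log B)$ batches give the ratio $1-1/e-\epsilon$ for monotone adaptive submodular maximization with budget $B$; see also \citet{tangyuan}. They also proved a logarithmic lower bound for general adaptive submodular functions. \citet{agarwal} and \citet{ghuge} obtained tradeoffs for stochastic covering, which concern up to logarithmically many batches. For independent items, \citet{asadpour} showed that one batch already gives $1-1/e$. To our knowledge, no published result shows that polynomially many batches are needed on networks of bounded degree.

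The third group supplies the ideas behind our construction. Sparse acyclic graphs that keep long paths after many deletions were studied by \citet{egs}, \citet{valiant} and \citet{schnitger}, and \citet{mahmoody} used them to force sequential work. Placing dependencies at every dyadic scale is standard in that literature and in the study of orderings \citep{charikar}. We need a different property, namely a sparse system of ordered sets in which a short schedule respects only a tiny part of a typical set (Lemma~\ref{lem:system}). We convert it into a network with a randomized, tree-shaped variant of the partition systems of \citet{feige}.

\section{Network Model and Diffusion Process}

\subsection{Independent Cascade Model}

A network is a directed graph $G=(V,E)$ with $n$ nodes and a probability $p_{uv}$ on each edge. Each edge is \emph{live} independently with its probability. A seed set activates all nodes that it can reach along live edges. Every node may be a seed, at cost one.

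\begin{definition}[Local Network]
A network is $\Lambda$-local if, along the edges of $G$, every node can reach at most $\Lambda$ nodes and can be reached from at most $\Lambda$ nodes, counting the node itself.
\end{definition}

\subsection{The Feedback Model}

Time runs in slots $1,2,\dots$. At the start of a slot the policy may select seeds. A nonempty set of seeds selected in one slot is a \emph{batch}. During the slot, the new seeds and the nodes activated in the previous slot try their outgoing edges, and the policy observes which of these edges are live. The observations so far form a \emph{realization} $\psi$. It is \emph{final} if every active node has tried its edges.

\begin{definition}[Policy and Delay]
A policy $\pi$ is a possibly randomized rule that chooses the seeds of each slot from the network and the observations so far. Its delay is the last slot in which it selects a seed. Its expected cascade $f(\pi)$ is the expected number of nodes that are eventually active.
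\end{definition}

The number of batches is at most the delay. Our lower bounds count only batches, so they also hold if each cascade is revealed in full immediately after its batch is selected.

\section{Problem Formulation}

Let $\OPT_T(B)$ be the maximum of $f(\pi)$ over policies that always select at most $B$ seeds and have delay at most $T$. Then $\OPT_1(B)$ is the zero-feedback optimum. Let $\OPT(B)$ be the maximum with no limit on delay. This is the full-feedback optimum, because waiting for each cascade to end only adds information.

We have $\OPT_n(B)=\OPT(B)$. Indeed, a full-feedback policy need not select active nodes, and it can select its next seed as soon as the realization is final. Then some node tries its edges in every slot until the last seed is selected, and no node does so twice.

We study the tradeoff curve
\[
T\longmapsto \OPT_T(B)/\OPT(B),\qquad 1\le T\le n .
\]
In a final realization $\psi$ with active set $A$, let $\Delta_u(\psi)$ be the expected number of nodes that $u$ activates in the network with $A$ deleted, and let $\Delta_u(\psi)=0$ for $u\in A$. We use the following known result.

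\begin{lemma}[\citealp{golovin}]\label{lem:gk}
Suppose a full-feedback policy $\pi$ selects $B'$ seeds, and each seed $u$ satisfies $\Delta_u(\psi)\ge(1-\epsilon)\max_v\Delta_v(\psi)$ when it is selected. Then $f(\pi)\ge(1-e^{-(1-\epsilon)B'/B})\OPT(B)$.
\end{lemma}

\section{Color-Greedy Policy with Constant Delay}

\subsection{Policy Description}

Let $G$ be $\Lambda$-local, with $\Lambda\ge2$. Two nodes \emph{conflict} if some node is reachable in $G$ from both. Each node conflicts with fewer than $\Lambda^2$ others. We can therefore color $V$ with $\Lambda^2$ colors so that conflicting nodes have different colors. The policy $\pi^{\mathrm{col}}$ (Algorithm~\ref{alg:color}) runs threshold greedy on one color at a time.

\begin{algorithm}[ht]
\caption{Color-Greedy Policy $\pi^{\mathrm{col}}$}\label{alg:color}
\textbf{Input}: a budget $B'$ and $0<\epsilon<1$.
\begin{algorithmic}[1]
\FOR{$i=1,\dots,\lceil\epsilon^{-1}\ln\Lambda\rceil$}
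\FOR{each color}
\STATE select all nodes $u$ of this color with $\Delta_u(\psi)\ge\Lambda(1-\epsilon)^i$, as far as the budget allows;
\STATE wait $\Lambda$ slots and update $\psi$;
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Performance Analysis}

\begin{theorem}\label{thm:upper}
On every $\Lambda$-local network, $\pi^{\mathrm{col}}$ has delay at most $\Lambda^3\lceil\epsilon^{-1}\ln\Lambda\rceil$, and
$f(\pi^{\mathrm{col}})\ge(1-\epsilon)(1-e^{-B'/B})\OPT(B)$.
\end{theorem}
\emph{Proof:} The delay bound is immediate. A cascade ends within $\Lambda$ slots, so every batch is selected in a final realization. Nodes of one color do not conflict, so none of their cascades changes the marginal benefit of another. We may therefore regard the seeds of a batch as selected one at a time with full feedback.

Marginal benefits are initially at most $\Lambda$ and never increase. As long as budget remains, they are all below $\Lambda(1-\epsilon)^i$ at the end of phase $i$. Hence each seed has at least $1-\epsilon$ times the largest marginal benefit. If budget remains after the last phase, all marginal benefits are below one, so every node is active. Lemma~\ref{lem:gk} now applies, and $1-e^{-(1-\epsilon)y}\ge(1-\epsilon)(1-e^{-y})$ by concavity. $\Box$

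\section{Networks That Require Almost Linear Delay}

The construction has $N$ ordered \emph{stations} and a linear number of \emph{blocks} of users. Each block is served by $m$ stations, and a seed at a station covers a random piece of some of its blocks. A seed can avoid the pieces covered from earlier stations only if it has observed them. Visiting the stations in order therefore covers almost everything. A faster policy must take many stations out of order, and its pieces then overlap as if they were independent.

Section~\ref{sec:system} decides which stations serve which blocks. Sections~\ref{sec:network} and~\ref{sec:analysis} build and analyze the network.

\subsection{An Ordered Set System}\label{sec:system}

Let $h=\ell w$ for positive integers $\ell$ and $w$. The stations are the $N=2^h$ binary strings of length $h$, in lexicographic order. A \emph{schedule} is a function $t$ from stations to positive integers. Fix $0<\delta<1$, and call $t$ \emph{short} if it takes at most $N^{1-\delta}$ distinct values. For a set or multiset $H$ of stations, define
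\[
L(H,t)=\max\{k:\ \exists\, x_1<\dots<x_k\text{ in }H\text{ with }t(x_1)<\dots<t(x_k)\}.
\]
We seek $O(N)$ sets of constant size for which $L(H,t)/|H|$ is small on average, for every short schedule.

Divide the positions $1,\dots,h$ into $\ell$ consecutive windows of length $w$. Choose $k_j$ uniformly from window $j$, independently for each $j$, and put $K=\{k_1,\dots,k_\ell\}$. A set $U$ of stations is \emph{$K$-sorted} if $t(x)<t(x')$ whenever $x<x'$ are in $U$ and the first position where they differ lies in $K$. Let $\zeta(K,t)$ be the largest value of $|U|/N$ over $K$-sorted sets. The first lemma says that a short schedule has too few values to sort a large set at many random scales.

\begin{lemma}\label{lem:sorted}
Every short schedule $t$ satisfies $\E_K[\zeta(K,t)]\le e^{-\delta^2\ell/22}$.
\end{lemma}
\emph{Proof:} Let $X$ be a uniform station. Let $\mathcal F_k$ be the information consisting of $t(X)$ and the first $k$ bits of $X$. Given $\mathcal F_{k-1}$, let $\beta_k$ be the smaller of the conditional probabilities of $X_k=0$ and $X_k=1$, and let $q_k$ be the conditional probability of the value that $X_k$ actually takes. Then
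\[
\E[q_k^{-1/2}\mid\mathcal F_{k-1}]=\sqrt{\beta_k}+\sqrt{1-\beta_k}\le e^{\sqrt{\beta_k}} .
\]
Hence $\prod_k q_k^{-1/2}e^{-\sqrt{\beta_k}}$ has expectation at most one given $t(X)$. Let $N_\tau$ be the number of stations with $t(x)=\tau$. On the event $t(X)=\tau$ we have $\prod_kq_k=1/N_\tau$. By the Cauchy--Schwarz inequality and the shortness of $t$,
\[
\E\big[e^{-\sum_k\sqrt{\beta_k}}\big]\le\frac1N\sum_\tau\sqrt{N_\tau}\le N^{-\delta/2}.
\]
Put $\beta=\sum_k\beta_k$. Since $\sqrt{\beta_k}\le\beta_k/\delta+\delta/4$ and $(\ln2)/2-1/4>1/11$, we obtain $\E[e^{-\beta/\delta}]\le e^{-\delta h/11}$. Jensen's inequality for the power $\delta/w\le1$ then gives
\begin{equation}\label{eq:beta}
\E[e^{-\beta/w}]\le e^{-\delta^2\ell/11}.
\end{equation}

Now fix $K$ and a $K$-sorted set $U$. For $k\in K$, two members of $U$ with the same value of $t$ and the same first $k-1$ bits have the same $k$-th bit. So there is an $\mathcal F_{k-1}$-measurable bit $g_k$ such that $X\in U$ implies $X_k=g_k$. Because $\Pr[X_k=g_k\mid\mathcal F_{k-1}]\le1-\beta_k$, we have
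\[
\E\Big[\mathbf 1[X\in U]\prod_{k\in K}(1-\beta_k)^{-1}\Big]\le1 .
\]
The Cauchy--Schwarz inequality gives $\Pr[X\in U]^2\le\E\prod_{k\in K}(1-\beta_k)$. The variables $\beta_k$ do not depend on $K$, so
\[
\E_K[\zeta(K,t)^2]\le\E\prod_{j=1}^{\ell}\Big(1-\frac1w\sum_{k\in\text{window }j}\beta_k\Big)\le\E[e^{-\beta/w}] .
\]
The lemma follows from (\ref{eq:beta}). $\Box$

\medskip
We next sample a constant number of stations in such a way that a long increasing subsequence implies a large $K$-sorted set. Fix an integer $M$ and put $k_{\ell+1}=h+1$. For a string $z$ of length $k_j-1$, define a random multiset $H_j(z)$ of $m_j=(2M)^{\ell+1-j}$ stations as follows.
\begin{itemize}
\item $H_{\ell+1}(z)=\{z\}$.
\item For $j\le\ell$, draw $2M$ independent uniform strings $z_{b,i}$ of length $k_{j+1}-k_j-1$, where $b\in\{0,1\}$ and $1\le i\le M$. Let $H_j(z)$ be the union of independent copies of the $2M$ multisets $H_{j+1}(z\,b\,z_{b,i})$.
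\end{itemize}
Let $m=(2M)^\ell$ and $H=H_1(z)$, where $K$ is random as above and $z$ is a uniform string of length $k_1-1$.

\begin{lemma}\label{lem:sample}
Every short schedule $t$ satisfies $\E[L(H,t)]/m\le e^{-\delta^2\ell/22}+2\ell/\sqrt M$.
\end{lemma}
\emph{Proof:} We first note a sampling bound. If $\phi_1,\dots,\phi_M$ are independent copies of a random nondecreasing function $\phi$ from a finite ordered set to $[0,1]$, then
\begin{equation}\label{eq:dkw}
\E\max_\tau\Big|\frac1M\sum_i\phi_i(\tau)-\E\phi(\tau)\Big|\le\frac2{\sqrt M}.
\end{equation}
To see this, draw independent variables $Y_i$, possibly infinite, with $\Pr[Y_i\le\tau\mid\phi_i]=\phi_i(\tau)$. By Jensen's inequality, the left side is at most the expected uniform deviation of the empirical distribution function of the $Y_i$. This deviation exceeds $s$ with probability at most $2e^{-2Ms^2}$ \citep{massart}, and integrating over $s$ gives (\ref{eq:dkw}). The same bound holds for nonincreasing functions.

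Fix $K$. For a set $I$ of times, let $v_j(z,I)=\E[L(H_j(z)\cap t^{-1}(I),t)]/m_j$. We claim that there is a $K$-sorted set $U$ of extensions of $z$, with $t(U)\subseteq I$, whose density among these extensions is at least
\[
v_j(z,I)-2(\ell+1-j)/\sqrt M .
\]
For $j=\ell+1$, take $U=\{z\}\cap t^{-1}(I)$.

Let $j\le\ell$ and assume the claim for $j+1$. In an increasing subsequence of $H_j(z)$, the stations whose $k_j$-th bit is $0$ come first. So for some $\tau\in\{0,\dots,\max t\}$ their times are at most $\tau$, and the other times exceed $\tau$. Write $I_{\le\tau}$ and $I_{>\tau}$ for the two parts of $I$. The length of the subsequence is at most
\[
\sum_{i=1}^ML\big(H_{j+1}(z0z_{0,i})\cap t^{-1}(I_{\le\tau}),t\big)
+\sum_{i=1}^ML\big(H_{j+1}(z1z_{1,i})\cap t^{-1}(I_{>\tau}),t\big).
\]
In each sum the terms are independent, identically distributed, monotone in $\tau$, and at most $m_{j+1}$. By (\ref{eq:dkw}), there is a \emph{fixed} $\tau$ such that
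\[
v_j(z,I)\le\tfrac12\E_{z'}\big[v_{j+1}(z0z',I_{\le\tau})+v_{j+1}(z1z',I_{>\tau})\big]+2/\sqrt M ,
\]
where $z'$ is uniform. Let $U$ be the union, over all $z'$, of the sets given by induction for $(z0z',I_{\le\tau})$ and $(z1z',I_{>\tau})$. It has the required density. If two members first differ at $k_j$, then $\tau$ separates their times. If they first differ at a later position of $K$, they come from the same set of the union. So $U$ is $K$-sorted, and the claim holds.

Apply the claim with $j=1$ and all times allowed, and take the union over $z$. This gives $\E[L(H,t)\mid K]/m\le\zeta(K,t)+2\ell/\sqrt M$. Lemma~\ref{lem:sorted} completes the proof. $\Box$

\medskip
Finally we make the system sparse. A union bound over all schedules would need on the order of $N\log N$ sets. We save the logarithm because only comparisons between times matter.

\begin{lemma}\label{lem:system}
For all $\delta,\eta\in(0,1)$ and every positive integer $m_0$, there are integers $\ell$, $a\ge1/\eta$ and $m$, with $m$ a multiple of $m_0$, such that the following holds for all large $w$ and $N=2^{\ell w}$. There is a list $\mathcal H$ of $aN$ sets, each consisting of $m$ stations, such that
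\begin{enumerate}
\item[(i)] every station lies in at most $(1+\eta)am$ sets of $\mathcal H$;
\item[(ii)] every short schedule $t$ satisfies $\sum_{H\in\mathcal H}L(H,t)\le\eta m|\mathcal H|$.
\end{enumerate}
\end{lemma}
\emph{Proof:} Let $\rho=1/\lceil7/\eta\rceil$. Choose $\ell$, and then a multiple $M$ of $m_0$, so that the bound in Lemma~\ref{lem:sample} is at most $\rho^2/2$.

The $m$ members of $H$ have independent uniform bits after position $k_\ell$. So two of them coincide with probability at most $\binom m2\E[2^{-(h-k_\ell)}]\le m^2/w$. Let $\mathcal D$ be the distribution of $H$ conditioned on its members being distinct. Before conditioning, each station has expected multiplicity $m/N$. Hence, for large $w$, every station $x$ and every short $t$ satisfy
\[
\Pr_{\mathcal D}[x\in H]\le(1+\rho)m/N,\qquad \Pr_{\mathcal D}[L(H,t)>\rho m]\le\rho ,
\]
the latter by Markov's inequality. Let $a\ge16/\rho^3$ be a large multiple of $1/\rho$. Put $c=(1+\rho)a$ and draw $s=cN$ independent sets from $\mathcal D$.

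We use the inequality of \citet{vc}. If a family of events induces at most $\Gamma$ subsets on any $2s$ points, and $s\ge2/\rho^2$, then with probability at least $1-4\Gamma e^{-\rho^2s/8}$ every event in the family has empirical frequency within $\rho$ of its probability. Apply it to the events $\{H:L(H,t)>\rho m\}$, with $t$ ranging over all schedules. On $2s$ given sets, membership is determined by the signs of at most $r=sm^2$ linear forms $t(x)-t(x')$ on $\mathbb R^N$. An arrangement of $r$ hyperplanes in $\mathbb R^N$ has at most $\sum_{i\le N}2^i\binom ri\le(2er/N)^N$ faces. The failure probability is therefore at most
\[
4\big(2ecm^2e^{-\rho^2c/8}\big)^N,
\]
which is below $1/2$ when $a$ is a large enough constant. Outside this failure event, for every short $t$ at most $2\rho s$ sampled sets have $L(H,t)>\rho m$. The sum of $L(H,t)$ over the sample is then at most $3\rho ms\le\eta maN$.

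Put $\mu=(1+\rho)cm$, and call a station \emph{overloaded} if it lies in more than $(1+\rho)\mu$ sampled sets. Condition on one sampled set. For each of its stations, the number of other sampled sets containing that station has mean and variance at most $\mu$. Since $\rho\mu\ge2$, Chebyshev's inequality shows that the set contains an overloaded station with probability at most $4m/(\rho^2\mu)\le\rho/4$. So with probability at least $1/2$, at most $\rho s/2$ sets contain an overloaded station.

Fix a sample with both properties and discard those sets. At least $(1-\rho/2)s\ge aN$ sets remain, and we keep exactly $aN$ of them. Each station now lies in at most $(1+\rho)^3am\le(1+\eta)am$ sets. $\Box$

\subsection{Network Description}\label{sec:network}

Fix $\delta\in(0,1)$ and $\theta\le1/2$ with $1/\theta$ a positive integer. Take $\mathcal H$ from Lemma~\ref{lem:system} with $\eta=\theta^4$ and $m_0=\theta^{-3}$. Define the integers
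\[
\kappa=\theta m\ge\theta^{-2},\qquad J=m/\theta,\qquad R=J^2 .
\]
A \emph{word} of $H\in\mathcal H$ is a sequence $\sigma=(x_1,r_1)\cdots(x_j,r_j)$ of length $|\sigma|=j\le\kappa$, where $x_1<\dots<x_j$ are stations of $H$ and $r_1,\dots,r_j\in\{1,\dots,R\}$. The empty word is allowed. The network $G_N$ has three layers.

\begin{enumerate}
\item \emph{Leaves.} For each $H\in\mathcal H$, consider all functions $\xi$ that assign to every nonempty word $\sigma$ of $H$ a number $\xi(\sigma)\in\{0,1,\dots,\kappa-|\sigma|\}$. For each such function there are $D$ leaves labeled $\xi$, where $D$ is a constant chosen below.

\item \emph{Word nodes.} For each $H$ there is one node for every nonempty word $\sigma$ of $H$. It has an edge of probability one to each leaf of $H$ in the \emph{piece}
\[
P_\sigma=\{\xi:\ \xi(\sigma)=0,\text{ and }\xi(\sigma')\ne0\text{ for every nonempty proper prefix }\sigma'\text{ of }\sigma\}.
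\]

\item \emph{Top nodes.} A top node at station $x$ names, for each $H\ni x$, one word $\sigma_H$ of $H$ that has length less than $\kappa$ and uses only stations smaller than $x$. There is one top node for every such combination of words. For each $H\ni x$ and $1\le r\le R$, it has an edge of probability $\theta/R$ to the word node $\sigma_H(x,r)$ of $H$.
\end{enumerate}

The word nodes and leaves of $H$ form its \emph{block}. All blocks have the same size, so $G_N$ has $QN$ leaves for a constant $Q$. The number of words in a block is bounded independently of $N$. By Lemma~\ref{lem:system}(i), so is the number of top nodes at a station. We choose $D$ so large that at most $\theta QN$ nodes are not leaves. The network is $\Lambda$-local for a constant $\Lambda=\Lambda(\theta,\delta)$, and no path has more than two edges.

For a uniform leaf of a block, the values $\xi(\sigma)$ are independent and uniform. So a piece with $|\sigma|=j$ contains a fraction
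\[
\frac1{\kappa-j+1}\prod_{i=1}^{j-1}\frac{\kappa-i}{\kappa-i+1}=\frac1\kappa
\]
of the leaves of its block. A \emph{chain} is a set of nonempty words that is totally ordered by the prefix relation. The pieces of a chain are pairwise disjoint.

\subsection{Performance Analysis}\label{sec:analysis}

Let $g(\pi)$ be the expected fraction of the leaves of $G_N$ that $\pi$ activates. We prepare the main theorem with three lemmas. The first treats the two ends of the tradeoff.

\begin{lemma}\label{lem:ends}
On $G_N$ there is a policy with $N$ seeds and delay $N$ that has $g\ge1-2\theta$. There is also a policy with $N$ seeds and delay $1$ that has $g\ge1-1/e$.
\end{lemma}
\emph{Proof:} The first policy keeps a current word for each block, initially empty. It visits the stations in increasing order, one per slot. At station $x$ it selects the top node that names the current word of each block $H\ni x$. If that word already has length $\kappa$, it names the empty word and leaves the current word unchanged. Otherwise, if some edge from the new seed into the block is live, the head of one such edge becomes the current word.

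The final length of the current word is distributed as $\min(\kappa,X)$. Here $X$ is binomial with $m$ trials and success probability $1-(1-\theta/R)^R\in[\theta-\theta^2/2,\theta]$. Thus
\[
\E\min(\kappa,X)\ge\E X-\sqrt{\operatorname{Var}X}\ge\kappa(1-\theta/2)-\sqrt\kappa\ge\kappa(1-2\theta).
\]
The nonempty prefixes of the final word are all active and form a chain. Hence $g\ge1-2\theta$.

The second policy selects, at every station, the top node that names only empty words. In each block the $mR$ words of length one are activated independently with probability $\theta/R$. A uniform leaf lies in their pieces independently with probability $1/\kappa$. It therefore stays inactive with probability $(1-\theta/(R\kappa))^{mR}\le1/e$. $\Box$

\medskip
The next lemma says that long chains are the only way to do better than independent pieces.

\begin{lemma}\label{lem:cover}
Let $\mathcal P$ be a set of nonempty words of one block that contains no chain of more than $\lambda$ words. The pieces of $\mathcal P$ cover at most a fraction $1-(1-1/\kappa)^{|\mathcal P|}+\lambda/\kappa$ of the leaves of the block.
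\end{lemma}
\emph{Proof:} Add the words in order of nondecreasing length, and let $u_i$ be the uncovered fraction after $i$ words. Let $\sigma$ be word $i+1$. Let $F$ be the event that a uniform leaf avoids $P_{\sigma'}$ for every earlier word $\sigma'$ that is not a prefix of $\sigma$. At most $\lambda$ earlier words are prefixes of $\sigma$, so $\Pr[F]\le u_i+\lambda/\kappa$.

Such a word $\sigma'$ is neither a prefix nor an extension of $\sigma$. So membership in $P_{\sigma'}$ does not depend on $\xi(\sigma)$. It depends on the values at the proper prefixes of $\sigma$ only by requiring some of them to be nonzero. Conditioning on $P_\sigma$ makes all these values nonzero and does not affect the values at words that are not prefixes of $\sigma$. Hence $\Pr[F\mid P_\sigma]\le\Pr[F]$, and
\[
u_i-u_{i+1}\le\Pr[F\cap P_\sigma]\le\frac1\kappa\Big(u_i+\frac\lambda\kappa\Big).
\]
Equivalently, $u_{i+1}+\lambda/\kappa\ge(1-1/\kappa)(u_i+\lambda/\kappa)$. The lemma follows from $u_0=1$. $\Box$

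\begin{lemma}\label{lem:fast}
Let $\pi$ be a policy on $G_N$ that selects $yN$ seeds in expectation, from any layers. Then $g(\pi)\le y+2\theta y$. If $\pi$ always uses at most $N^{1-\delta}$ batches, then
\[
g(\pi)\le1-e^{-y}+2\theta+6\theta y .
\]
\end{lemma}
\emph{Proof:} Throughout, $H$ is a uniform member of $\mathcal H$, independent of the run. Let $n_H$ be the number of selected top nodes at stations of $H$, and let $A_H$ be the number of live edges from them into the block of $H$. By Lemma~\ref{lem:system}(i), $\E[n_H]\le(1+\eta)my$. A top node has no incoming edges, so its outgoing edges are unobserved when it is selected. Therefore
\begin{equation}\label{eq:A}
\E[A_H]=\theta\,\E[n_H]\le(1+\eta)\kappa y .
\end{equation}
The probability that some node in the block of $H$ is itself a seed is at most $y/a\le\theta y$. In every other case the covered fraction of the block is at most $A_H/\kappa$. This proves the first bound.

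For the second bound, order the seeds by batch, with a fixed order inside each batch. Consider the first $J$ selected top nodes at stations of $H$, or all of them if there are fewer. Say that one of them, $u$, makes a \emph{lucky hit} if it has a live edge to a word of $H$ that is a prefix, not necessarily proper, of the word named by one of these nodes in the same or an earlier batch. These named words are determined before the edges of $u$ are observed. Each has at most one prefix among the out-neighbors of $u$ in the block, since those all have the same length. So a lucky hit occurs in $H$ with probability at most $J^2\theta/R=\theta$.

Call $H$ \emph{spoiled} if a node of its block is a seed, if $n_H>J$, or if a lucky hit occurs in it. Then
\begin{equation}\label{eq:spoiled}
\Pr[H\text{ is spoiled}]\le\theta y+(1+\eta)my/J+\theta\le\theta+3\theta y .
\end{equation}

Suppose $H$ is not spoiled. Let $\sigma_1,\dots,\sigma_k$ be a chain of active words in increasing length, and let $u_i$ be a selected top node with a live edge to $\sigma_i$. The station of $u_i$ is the last station of $\sigma_i$, so these stations strictly increase. The word named by $u_{i+1}$ has $\sigma_i$ as a prefix. Since $u_i$ made no lucky hit, $u_{i+1}$ belongs to a strictly later batch than $u_i$.

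Call a station \emph{heavy} if more than $\theta^{-2}$ of its top nodes are selected. For $1\le j\le\theta^{-2}$, let $t_j(x)$ be the index of the batch that contains the $j$-th selected top node at $x$, and let $t_j(x)=1$ if there is none. Each $t_j$ is a short schedule. By the previous paragraph, every chain of active words in an unspoiled block has at most
\[
\lambda_H=|\{x\in H:x\text{ is heavy}\}|+\sum_{j\le\theta^{-2}}L(H,t_j)
\]
words. The expected number of heavy stations is at most $\theta^2yN$. The schedules $t_j$ depend on the run, but Lemma~\ref{lem:system}(ii) holds for all short schedules at once. Hence
\begin{equation}\label{eq:lambda}
\E[\lambda_H]/\kappa\le\big((1+\eta)\theta^2y+\theta^{-2}\eta\big)m/\kappa\le2\theta y+\theta .
\end{equation}

An unspoiled block has at most $A_H$ active words. Also $1-1/\kappa\ge e^{-1/(\kappa-1)}$, and $(1+\eta)\kappa/(\kappa-1)\le(1+\theta^4)/(1-\theta^2)\le1+\theta$. By (\ref{eq:A}) and Jensen's inequality,
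\begin{equation}\label{eq:jensen}
\E\big[1-(1-1/\kappa)^{A_H}\big]\le1-e^{-(1+\theta)y}\le1-e^{-y}+\theta y .
\end{equation}
By Lemma~\ref{lem:cover}, $g(\pi)$ is at most the sum of the bounds (\ref{eq:spoiled}), (\ref{eq:lambda}) and (\ref{eq:jensen}). $\Box$

\medskip
We can now prove the main result.

\begin{theorem}\label{thm:main}
For all $\epsilon,\delta\in(0,1)$ there is a constant $\Lambda$, and there are arbitrarily large $\Lambda$-local networks with no path of more than two edges and with budgets $B=\Theta(n)$, such that:
\begin{enumerate}
\item[(i)] $\OPT(B)\ge(1-\epsilon)n$ and $\OPT_1(B)\ge(1-1/e-\epsilon)n$;
\item[(ii)] for every $y\ge0$, every policy $\pi$ that uses at most $yB$ seeds in expectation and at most $n^{1-\delta}$ batches in expectation satisfies
\[
f(\pi)\le(1-e^{-y}+\epsilon)\,n .
\]
\end{enumerate}
\end{theorem}
\emph{Proof:} Choose $\theta$ with $1/\theta$ an integer and $\theta(4+6\ln(1/\epsilon))\le\epsilon$. Build $G_N$ with $\delta/2$ in place of $\delta$, and let $B=N$. Since $QN\le n\le(1+\theta)QN$, part (i) follows from Lemma~\ref{lem:ends}.

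Part (ii) is trivial for $y\ge\ln(1/\epsilon)$, so let $y$ be smaller. Stop $\pi$ before it exceeds $N^{1-\delta/2}$ batches. By Markov's inequality, this changes the run with probability at most $n^{1-\delta}/N^{1-\delta/2}$, which is below $\theta$ for large $N$. Apply Lemma~\ref{lem:fast} to the stopped policy, and count every node that is not a leaf as active. This gives $f(\pi)\le(1-e^{-y}+4\theta+6\theta y)n\le(1-e^{-y}+\epsilon)n$. $\Box$

\medskip
Theorems~\ref{thm:upper} and~\ref{thm:main} together show that the worst-case tradeoff is flat over almost the whole range of delay exponents.

\begin{corollary}\label{cor:flat}
Fix $y>0$ and $\delta\in(0,1)$, and let $T(n)\to\infty$ with $T(n)\le n^{1-\delta}$. Then
\[
\inf_{\Lambda}\ \liminf_{n\to\infty}\ \inf_{G,B}\ \frac{\OPT_{T(n)}(\lceil yB\rceil)}{\OPT(B)}=1-e^{-y},
\]
where $G$ ranges over the $\Lambda$-local networks with $n$ nodes and $B$ over the positive integers.
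\end{corollary}

If the goal is a target spread, the price of a short delay is an arbitrarily large factor in cost.

\begin{corollary}\label{cor:cost}
On the networks of Theorem~\ref{thm:main}, $B$ seeds suffice for an expected cascade of $(1-\epsilon)n$. Every policy that achieves this with expected delay at most $n^{1-\delta}$ uses at least $B\ln\frac1{2\epsilon}$ seeds in expectation.
\end{corollary}

\textbf{Implications of our results.} The guarantees of the $\alpha$-greedy and $\beta$-greedy policies of \citet{yuan} stop at $1-1/e$. By Theorem~\ref{thm:main}, no better waiting rule, selection rule or solver can raise this worst-case constant while keeping the delay below $n^{1-\delta}$. On these networks, waiting $n^{1-\delta}$ slots gains at most $2\epsilon n$ over not waiting at all. The same upper bound on $f(\pi)$ holds when only activations before a deadline $n^{1-\delta}$ count \citep{tong}. Finally, the top nodes are independent random items in a coverage problem. So the factor $1-1/e$ of \citet{asadpour} for a single batch is also the best possible guarantee for $n^{1-\delta}$ batches.

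\section{The Shape of the Tradeoff}

Corollary~\ref{cor:flat} describes the worst case. One may still hope that the curve of each individual network has a regular shape, for example that further waiting has diminishing returns. On a large $\Lambda$-local network, the curve is nondecreasing, and by Theorem~\ref{thm:upper} it is at least $1-1/e-o(1)$ at every delay $n^\gamma$ with $\gamma>0$. The next theorem shows that nothing else can be said in general.

\begin{theorem}\label{thm:curve}
Let $0<\gamma_1<\dots<\gamma_r<1$, let $1-1/e\le\rho_1\le\dots\le\rho_r\le1$, and let $\epsilon>0$. There is a constant $\Lambda$, and there are arbitrarily large $\Lambda$-local networks with no path of more than two edges and with budgets $B$, such that
\[
\left|\frac{\OPT_{n^{\gamma_i}}(B)}{\OPT(B)}-\rho_i\right|\le\epsilon\qquad\text{for }i=1,\dots,r .
\]
\end{theorem}
\emph{Proof:} Put $\gamma_0=0$, $\gamma_{r+1}=1$, $\rho_0=1-1/e$ and $\rho_{r+1}=1$. For $1\le j\le r+1$, let $\omega_j=e(\rho_j-\rho_{j-1})$ and $\mu_j=(\gamma_{j-1}+\gamma_j)/2$. The weights $\omega_j$ sum to one. Choose $\delta>0$ with $(1-\delta)\mu_j>\gamma_{j-1}$ for all $j$, and fix a small $\theta$. These choices determine the constants $\ell$, $Q$ and $\Lambda$ of Section~\ref{sec:network}.

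Let $S$ be large, and let $N_j$ be the largest power of $2^\ell$ that is at most $S^{\mu_j}$. Take the disjoint union of $\lfloor\omega_jS/N_j\rfloor$ copies of $G_{N_j}$ for each $j$. Let $B=(1-o(1))S$ be the total number of stations. There are $QB$ leaves and at most $\theta QB$ other nodes. By Lemma~\ref{lem:ends},
\begin{equation}\label{eq:opt}
1-2\theta\le\OPT(B)/(QB)\le1+\theta .
\end{equation}

Fix $i$ and let $T=n^{\gamma_i}$. Call a copy of $G_{N_j}$ \emph{small} if $j\le i$ and \emph{large} otherwise. For large $S$, small copies have $N_j\le T$ and large copies have $T\le N_j^{1-\delta}$. The small copies contain a fraction $W=e(\rho_i-\rho_0)+o(1)$ of the stations, so
\[
W+(1-W)(1-1/e)=\rho_i+o(1).
\]
Run the first policy of Lemma~\ref{lem:ends} on all small copies and the second on all large copies, in parallel. This shows that $\OPT_T(B)/(QB)\ge\rho_i-2\theta-o(1)$.

Conversely, take any policy with budget $B$ and delay at most $T$. On one copy it acts as a randomized policy, since the edges of the other copies are independent of that copy. Suppose it selects $y$ seeds per station there in expectation. We have $\min(1,y)\le1+(y-1)/e$ and $1-e^{-y}\le1-1/e+(y-1)/e$. So by Lemma~\ref{lem:fast}, the expected fraction of active leaves in that copy is at most
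\[
\frac{y-1}e+2\theta+6\theta y+
\begin{cases}1&\text{for a small copy},\\ 1-1/e&\text{for a large copy}.\end{cases}
\]
Average over the copies, weighting each by its number of stations. The average of $y$ is at most one. Adding the nodes that are not leaves gives $\OPT_T(B)/(QB)\le\rho_i+9\theta+o(1)$. With (\ref{eq:opt}), this proves the theorem for small $\theta$ and large $S$. $\Box$

\section{Conclusion}

Short cascades do not make adaptive seeding fast. On local directed networks with uniform costs, a constant delay secures nearly $1-1/e$ of the full-feedback optimum, and any larger constant fraction can require delay $n^{1-\delta}$. Between these extremes the tradeoff can take any monotone shape.

These are worst-case statements. Our constant $\Lambda$ is very large and grows as $\epsilon$ and $\delta$ decrease. We have not shown that one fixed $\Lambda$ can force delay $\Omega(n)$, and we have not determined the worst-case ratio at delay one, which is the reciprocal of the adaptivity gap.

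\end{document}
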